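# The radius of directional metric regularity of multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a Lipschitz perturbation must be in order to destroy directional metric regularity. For any closed multifunction between Asplund spaces, this radius is the smaller of two numbers. One is a coderivative constant. The other, in finite dimensions, is the distance to nonsurjectivity of certain tangent multifunctions. We deduce exact coderivative formulas for multifunctions that have convex values or are Lipschitz. In general no such formula exists: already for polyhedral multifunctions with values in the plane, no quantity that is first-order definable from the graph gives the radius, even up to a constant factor. For rational polyhedral multifunctions from $\mathbb R^{14}$ to $\mathbb R^4$, it is algorithmically undecidable whether the radius equals the coderivative constant.

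*MSC classification:* 49J52, 49J53, 90C31, 03D35.

## 1. Introduction

Metric regularity of a multifunction $F$ allows one to estimate the distance to the solutions of a generalized equation $y\in F(x)$ by the residual. Much of its usefulness comes from the Lyusternik–Graves theorem, by which it survives small Lipschitz perturbations. The size of the admissible perturbations is known exactly. Extending the Eckart–Young theorem, Dontchev, Lewis & Rockafellar [9] proved that in finite dimensions the *radius* of metric regularity is the reciprocal of the regularity modulus, and that linear perturbations give the same radius; see also Ioffe [16]. Gfrerer & Kruger [13] obtained the formula for Lipschitz perturbations in Asplund spaces. For metric subregularity in finite dimensions, coderivatives give the radius within a factor of two [8].

Throughout, $X$ and $Y$ are Asplund spaces. Products carry the sum norm unless stated otherwise, $B(x,r)$ and $\bar B(x,r)$ are the open and closed balls, and $\inf\emptyset=+\infty$. A multifunction $F:X\rightrightarrows Y$ is *closed* if its graph $\operatorname{gph}F$ is closed. We write $N(\Omega,p)$ for the Fréchet normal cone and
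$$D^*F(x,y)(y^*)=\{x^*:\ (x^*,-y^*)\in N(\operatorname{gph}F,(x,y))\}$$
for the Fréchet coderivative. The local Lipschitz modulus of $g:X\to Y$ at $x_0$ is $\operatorname{lip}g(x_0)$, while "$L$-Lipschitz" refers to the whole space.

When metric regularity fails, its estimate may still hold for right-hand sides displaced in a given direction. This is the *directional metric regularity* of Arutyunov, Avakov & Izmailov [1], which grew out of the directional regularity condition of sensitivity analysis (Bonnans & Shapiro [3]). Its robustness was established in [1] for inner semicontinuous multifunctions, and by Ioffe [17] without that assumption. Huynh & Théra [15] proved robustness for closed multifunctions from a complete metric space to a normed space. They also gave a coderivative criterion for pseudo-Lipschitz multifunctions with convex values. Stability theorems for related directional notions can be found in [5, 10, 14]. These results bound the radius from below. To our knowledge, its value has not been determined.

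Our aim is to find this value, and to decide when it can be computed from generalized derivatives. For convex-valued multifunctions the answer is an Eckart–Young theorem: the radius is the least norm of the coderivative over a half of the dual unit sphere. For general multifunctions a second term appears, and it is topological. It encodes the extension problem for maps into spheres. As a result, no formula built from slopes, tangent cones or coderivatives of any order can give the radius, and comparing the radius with a given number is undecidable.

The undecidability rests on a theorem of Čadek, Krčál, Matoušek, Vokřínek & Wagner [4]. The idea of applying that theorem to robustness is due to Franek & Krčál [12], who studied the existence of zeros on a simplicial complex under perturbations in the uniform norm. Here the property is local, and the perturbation is measured by its Lipschitz constant. The construction must therefore let arbitrarily complicated maps fit within a fixed Lipschitz bound.

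The paper is arranged as follows. Section 2 characterizes the radius for arbitrary closed multifunctions. Section 3 derives explicit formulas. Section 4 contains the undecidability and nondefinability theorems.

## 2. Characterizations of the radius

Let $F:X\rightrightarrows Y$ be closed, let $(x_0,y_0)\in\operatorname{gph}F$, and let $\|\bar y\|=1$. For $\delta>0$ put $K_\delta=\bigcup_{\lambda\ge0}\lambda B(\bar y,\delta)$. We use the definition of [1] in the form given in [15].

**Definition 1.** $F$ is *metrically regular in the direction $\bar y$* at $(x_0,y_0)$ if there are $\tau,\varepsilon,\delta>0$ such that
$$d(x,F^{-1}(y))\le\tau\, d(y,F(x))$$
whenever $x\in B(x_0,\varepsilon)$, $y\in B(y_0,\varepsilon)$, $d(y,F(x))<\varepsilon$ and $y\in F(x)+K_\delta$. For brevity we then call $F$ *directionally regular*. The *radius* of this property is
$$\operatorname{rad}F=\inf\{\operatorname{lip}g(x_0):\ g:X\to Y,\ g(x_0)=0,\ F+g\text{ is not directionally regular}\}.$$

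Directional regularity depends only on the restriction of $F$ to a neighborhood of $x_0$. In this notation, the robustness theorem of [15] states that
$$\operatorname{rad}F\ \ge\ \frac{\delta\alpha(1-\alpha)}{\tau(1+\alpha+\delta(1-\alpha))}\qquad\text{for all }\alpha\in(0,1).$$

The first of our two constants is
$$\sigma=\sup_{\varepsilon>0}\ \inf\left\{\|x^*\|:\ \begin{array}{l}(x,v)\in\operatorname{gph}F\cap B((x_0,y_0),\varepsilon),\quad x^*\in D^*F(x,v)(y^*),\\ \|y^*\|=1,\quad \langle y^*,\bar y\rangle\le\varepsilon\end{array}\right\}.\tag{1}$$

The second arises because Definition 1 involves two points of $F(x)$: a point $z$ with $y\in z+K_\delta$, and a point $v$ that is almost nearest to $y$. The point $v$ may be much closer to $y$ than $z$ is.

**Definition 2.** A *shadow sequence* is a sequence $(x_k,v_k,z_k)$ with $v_k,z_k\in F(x_k)$, $v_k\ne z_k$, and
$$(x_k,v_k)\to(x_0,y_0),\qquad \frac{v_k-z_k}{\|v_k-z_k\|}\to\bar y .$$
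An *$L$-obstruction* consists of a shadow sequence, positive numbers $t_k,r_k$ with
$$r_k\to0,\qquad t_k=o(r_k),\qquad r_k=o(\|v_k-z_k\|),\tag{2}$$
and $L$-Lipschitz mappings $h_k:X\to Y$ with $h_k(x_k)=0$, such that for all large $k$
$$v_k-t_k\bar y\notin\operatorname{cl}\,(F+h_k)(B(x_k,r_k)).\tag{3}$$
We denote by $\rho$ the infimum of the numbers $L\ge0$ for which an $L$-obstruction exists.

**Theorem 1.** *For every closed multifunction between Asplund spaces,*
$$\operatorname{rad}F=\min\{\sigma,\rho\}.$$

The proof requires five lemmata. The first two give covering along a cone, uniformly in the perturbation. (For coderivative conditions for such covering in finite dimensions, see [7].) The auxiliary variable $s\ge0$ is suggested by the treatment of directional regularity in [3].

We use the fuzzy sum rule [18, Theorem 2.33] in the following form. Suppose a Lipschitz function $\Psi$ on an Asplund space attains its minimum over a closed set $\Omega$ at $p$. Then for each $\gamma>0$ there are $p'\in\Omega$ and $p''$, both within $\gamma$ of $p$, such that $N(\Omega,p')+\partial\Psi(p'')$ contains an element of norm at most $\gamma$. Here $\partial$ is the Fréchet subdifferential.

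**Lemma 1.** *Let $h$ be $L$-Lipschitz, $(x,v)\in\operatorname{gph}F$, $\omega\in Y$ and $\alpha\in(0,1/4]$. Let $I=\{0\}$ or $I=[0,\infty)$. At least one of the following holds.*

*(a) There are $(u,w)\in\operatorname{gph}F$ and $s\in I$ with*
$$\|(u,w)-(x,v)\|+s\le\|\omega\|/\alpha,\qquad w+h(u)=v+h(x)+\omega+s\bar y .$$

*(b) There are $(u,w)\in\operatorname{gph}F$ with $\|(u,w)-(x,v)\|\le2\|\omega\|/\alpha$, a unit vector $y^*$, and $x^*\in D^*F(u,w)(y^*)$ with*
$$\|x^*\|\le\frac{L+2\alpha}{1-2\alpha}.$$
*If $I=[0,\infty)$, then also $\langle y^*,\bar y\rangle\le8\alpha$.*

*Proof.* Put $y=v+h(x)+\omega$ and $\Omega=\operatorname{gph}F\times I$, and let
$$\Phi(u,w,s)=\|y+s\bar y-w-h(u)\|.$$
Since $\Phi(x,v,0)=\|\omega\|$, Ekeland's principle [11] gives a point $p=(u_1,w_1,s_1)\in\Omega$, within $\|\omega\|/\alpha$ of $(x,v,0)$, that minimizes $\Phi+\alpha\|\cdot-p\|$ on $\Omega$. If $\Phi(p)=0$, then (a) holds.

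Otherwise $\omega\neq0$, and $p$ also minimizes on $\Omega$ the convex function
$$\Psi(u,w,s)=\|y+s\bar y-w-h(u_1)\|+L\|u-u_1\|+\alpha\|(u,w,s)-p\|.$$
Near $p$ the first term is nonzero, so its subgradients have the form $(0,-q,\langle q,\bar y\rangle)$ with $\|q\|=1$. The fuzzy sum rule gives such a $q$ and a normal $(u^*,-w^*,s^*)$ to $\Omega$, at a point arbitrarily close to $p$, with
$$\|u^*\|\le L+2\alpha,\qquad\|w^*+q\|\le2\alpha,\qquad|s^*+\langle q,\bar y\rangle|\le2\alpha .$$
If $I=[0,\infty)$, then $s^*\le0$, whence $\langle q,\bar y\rangle\ge-2\alpha$ and $\langle w^*,\bar y\rangle\le4\alpha$. Dividing $(u^*,w^*)$ by $\|w^*\|\ge1-2\alpha\ge1/2$ gives (b). ∎

**Lemma 2.** *Let $0\le L<\sigma$. There are $C,\delta,\varepsilon>0$ such that*
$$v+h(x)+e\in(F+h)(\bar B(x,C\|e\|))$$
*for every $L$-Lipschitz $h$, every $(x,v)\in\operatorname{gph}F\cap B((x_0,y_0),\varepsilon)$ and every $e\in K_\delta$ with $\|e\|<\varepsilon$.*

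*Proof.* By (1), there are $\varepsilon_0>0$ and $\alpha\in(0,1/4]$ such that alternative (b), with $I=[0,\infty)$, cannot occur at a point $(u,w)\in B((x_0,y_0),\varepsilon_0)$. Set
$$\delta=\alpha,\qquad C=2(1+1/\alpha),\qquad\varepsilon=\frac{\varepsilon_0}{1+2C},\qquad\theta=\frac{\alpha}{1+\alpha}.$$
Write $e=\lambda(\bar y+b)$ with $\lambda\ge0$ and $\|b\|<\alpha$, so that $\lambda\le2\|e\|$. Put $y=v+h(x)+e$.

We apply Lemma 1 repeatedly with $I=[0,\infty)$. First take $\omega_0=\lambda b$ at $(x,v)$. Alternative (a) gives $(u_1,w_1)\in\operatorname{gph}F$ with
$$w_1+h(u_1)=y-\mu_1\bar y,\qquad0\le\mu_1\le\lambda .$$
Given $(u_j,w_j)$ with $w_j+h(u_j)=y-\mu_j\bar y$ and $\mu_j\ge0$, take $\omega_j=\theta\mu_j\bar y$ at $(u_j,w_j)$. The number $s$ in (a) is at most $\theta\mu_j/\alpha=(1-\theta)\mu_j$. So the next point satisfies the same relation, with $0\le\mu_{j+1}\le(1-\theta)\mu_j$.

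At every stage,
$$\sum_{i\le j}\|\omega_i\|/\alpha\le\lambda+\lambda/\alpha\le C\|e\|.$$
A point furnished by (b) would therefore lie within $2C\|e\|$ of $(x,v)$, hence in $B((x_0,y_0),\varepsilon_0)$. Thus (a) does hold at every stage. The points $(u_j,w_j)$ converge to some $(u,w)\in\operatorname{gph}F$ with $w+h(u)=y$ and $\|u-x\|\le C\|e\|$. ∎

The next two lemmata assemble local perturbations into a single one. Constructions of this kind, for perturbations of rank one, appear in [13, 16].

For $\eta>0$ let $c=e^{-1/\eta}$. Let $\chi(s)$ equal $1$ on $[0,c]$, equal $\eta\log(1/s)$ on $[c,1]$, and equal $0$ on $[1,\infty)$. Put $\chi_{a,r}(u)=\chi(\|u-a\|/r)$.

**Lemma 3.** *If $h$ is $L$-Lipschitz and $h(a)=0$, then $\chi_{a,r}h$ and $(1-\chi_{a,r})h$ are $(1+\eta)L$-Lipschitz. For $\chi_{a,r}h$ it suffices that $h$ be $L$-Lipschitz on $B(a,r)$.*

*Proof.* Let $\psi$ be either factor, and let $s=\|u-a\|\le s'=\|u'-a\|$. Then
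$$\psi(u)h(u)-\psi(u')h(u')=\psi(u')\big(h(u)-h(u')\big)+\big(\psi(u)-\psi(u')\big)h(u).$$
The first term has norm at most $L\|u-u'\|$. The second vanishes if $s=0$, and otherwise has norm at most $\eta\log(s'/s)\,Ls\le\eta L\|u-u'\|$. For $\psi=\chi_{a,r}$, no value of $h$ outside $B(a,r)$ contributes. ∎

**Lemma 4.** *Let $(x_k,v_k)\to(x_0,y_0)$ in $\operatorname{gph}F$, let $r_k,\delta_k>0$ tend to $0$, and let $h_k$ be $L$-Lipschitz with $h_k(x_k)=0$. Suppose that*
$$y_k\in F(x_k)+K_{\delta_k},\qquad\|y_k-v_k\|=o(r_k),\qquad y_k\notin\operatorname{cl}\,(F+h_k)(B(x_k,r_k)).$$
*Then $\operatorname{rad}F\le L$.*

*Proof.* Fix $\eta>0$. Put $L'=(1+\eta)^2L$ and $R_k=\|x_k-x_0\|+r_k$. Choose $\varepsilon_k\in(0,r_k)$ with
$$4L'\varepsilon_k<d\big(y_k,(F+h_k)(B(x_k,r_k))\big).\tag{4}$$
Passing to a subsequence, we may assume $R_{k+1}<c\varepsilon_k/2$. Define
$$p_k=\chi_{x_k,r_k}h_k,\qquad g_k=(1-\chi_{x_0,\varepsilon_k})\,(p_k-p_k(x_0)).$$
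By Lemma 3, $g_k$ is $L'$-Lipschitz. It vanishes on $\bar B(x_0,c\varepsilon_k)$ and is constant outside $B(x_0,R_k)$. In particular $\sup\|g_k\|\le L'R_k$, so $g=\sum_kg_k$ converges uniformly and $g(x_0)=0$.

The closed annuli $\{c\varepsilon_k\le\|u-x_0\|\le R_k\}$ are disjoint. Hence each partial sum is $L'$-Lipschitz near every point, and so on $X$. Therefore $g$ is $L'$-Lipschitz.

Let $u\in B(x_k,cr_k)$. Then $p_k(u)=h_k(u)$, and $g_j(u)=0$ for $j<k$. Moreover,
$$\sum_{j>k}\|g_j(u)\|\le2L'R_{k+1}\le L'\varepsilon_k,\qquad\|g_k(u)-p_k(u)+p_k(x_0)\|\le L'\varepsilon_k .$$
Applying these estimates at $u$ and at $x_k$, we get
$$\|g(u)-g(x_k)-h_k(u)\|\le4L'\varepsilon_k.$$

Put $y_k'=y_k+g(x_k)$. By (4), $d(x_k,(F+g)^{-1}(y_k'))\ge cr_k$. On the other hand,
$$y_k'\to y_0,\qquad y_k'\in(F+g)(x_k)+K_{\delta_k},\qquad d(y_k',(F+g)(x_k))=o(r_k).$$
So $F+g$ is not directionally regular, and $\operatorname{rad}F\le L'$. Let $\eta\to0$. ∎

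**Lemma 5.** *Let $x^*\in D^*F(x,v)(y^*)$ with $\|y^*\|=1$ and $\|x^*\|<L$, and let $\nu\in Y$ satisfy $\langle y^*,\nu\rangle<0$. There is an $L$-Lipschitz $h$ with $h(x)=0$ such that $v+t\nu\notin\operatorname{cl}\,(F+h)(B(x,r))$ for all sufficiently small $t,r>0$.*

*Proof.* Take a unit vector $e$ with $L\langle y^*,e\rangle>\|x^*\|$, and let $h(u)=L\|u-x\|e$. Choose $\gamma>0$ with
$$\gamma(1+L)\le L\langle y^*,e\rangle-\|x^*\|,\qquad\gamma\|\nu\|<-\langle y^*,\nu\rangle .$$
Let $y=w+h(u)$ with $w\in F(u)$. If $(u,y)$ is close to $(x,v)$, so is $(u,w)$, and the definition of a Fréchet normal gives
$$\langle y^*,w-v\rangle\ge-(\|x^*\|+\gamma)\|u-x\|-\gamma\|w-v\|.$$
Since $\|w-v\|\le\|y-v\|+L\|u-x\|$, it follows that $\langle y^*,y-v\rangle\ge-\gamma\|y-v\|$. This inequality fails for all $y$ near $v+t\nu$. ∎

*Proof of Theorem 1.* Let $L>\sigma$. By (1), there are $(x_k,v_k)\to(x_0,y_0)$ and $x_k^*\in D^*F(x_k,v_k)(y_k^*)$ with
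$$\|x_k^*\|<L,\qquad\|y_k^*\|=1,\qquad\langle y_k^*,\bar y\rangle\le1/k.$$
Choose $\nu_k\in B(\bar y,2/k)$ with $\langle y_k^*,\nu_k\rangle<0$. Apply Lemma 5 with $r_k<1/k$ and $t_k<r_k/k$, and then Lemma 4 with $y_k=v_k+t_k\nu_k$. We get $\operatorname{rad}F\le L$.

Given an $L$-obstruction, the points $y_k=v_k-t_k\bar y$ satisfy $(y_k-z_k)/\|v_k-z_k\|\to\bar y$. So Lemma 4 again gives $\operatorname{rad}F\le L$. Thus $\operatorname{rad}F\le\min\{\sigma,\rho\}$.

Conversely, suppose that $g(x_0)=0$, that $\operatorname{lip}g(x_0)<L<\sigma$, and that $F+g$ is not directionally regular. It suffices to construct an $L$-obstruction. By Lemma 3 we may assume that $g$ is $L$-Lipschitz on $X$. Let $C,\delta$ be as in Lemma 2.

Negate Definition 1 for $F+g$, with modulus $k$ and the other two constants equal to $1/k$. This gives points $x_k\to x_0$ and right-hand sides which we write as $y_k+g(x_k)$, so that $y_k\to y_0$. With $h_k=g-g(x_k)$ and $d_k=d(y_k,F(x_k))$, we have $d_k<1/k$ and
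$$y_k\notin(F+h_k)(\bar B(x_k,kd_k)).\tag{5}$$
Moreover $y_k=z_k+\lambda_k(\bar y+b_k)$, where $z_k\in F(x_k)$, $\lambda_k\ge0$ and $\|b_k\|<1/k$. As $F(x_k)$ is closed, $d_k>0$. Pick $v_k\in F(x_k)$ with $\|y_k-v_k\|<2d_k$.

If $\lambda_k=O(d_k)$ along a subsequence, then $z_k\to y_0$ along it, and Lemma 2 at $(x_k,z_k)$ contradicts (5). Hence $\lambda_k/d_k\to\infty$, and a tail of $(x_k,v_k,z_k)$ is a shadow sequence. The numbers
$$t_k=3d_k/\delta,\qquad r_k=d_k\min\{k,\lambda_k/d_k\}^{1/2}$$
satisfy (2).

Suppose that (3) fails for infinitely many $k$. For these $k$ there are $u_k\in B(x_k,r_k)$ and $w_k\in F(u_k)$ with
$$\|w_k+h_k(u_k)-v_k+t_k\bar y\|<d_k.$$
Then $(u_k,w_k)\to(x_0,y_0)$ and $y_k-w_k-h_k(u_k)\in t_kB(\bar y,\delta)$. Lemma 2 gives
$$y_k\in(F+h_k)\big(\bar B(x_k,\ r_k+C(t_k+3d_k))\big).$$
Since $r_k\le\sqrt k\,d_k$, this contradicts (5) for large $k$. So we have an $L$-obstruction. ∎

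The following consequence of Lemma 2 will be used twice.

**Lemma 6.** *Given an $L$-obstruction with $L<\sigma$, there are no points $(u_k,w_k)\in\operatorname{gph}F$ with $\|u_k-x_k\|=O(t_k)$ and $w_k+h_k(u_k)=v_k-2t_k\bar y+o(t_k)$.*

*Proof.* Otherwise Lemma 2 at $(u_k,w_k)$, with $e=t_k\bar y+o(t_k)$, would give $v_k-t_k\bar y\in(F+h_k)(\bar B(x_k,O(t_k)))$. This contradicts (2) and (3). ∎

In finite dimensions the second constant has a geometric form. Let $\mathcal T$ be the set of multifunctions $T:X\rightrightarrows Y$ whose graph is a Painlevé–Kuratowski limit
$$\operatorname{gph}T=\lim_k\frac{\operatorname{gph}F-(x_k,v_k)}{s_k},$$
where $(x_k,v_k,z_k)$ is a shadow sequence, $0<s_k\to0$ and $s_k=o(\|v_k-z_k\|)$. The *distance to nonsurjectivity* of $T$ is
$$\operatorname{ns}T=\inf\{L\ge0:\ (T+h)(X)\ne Y\text{ for some }L\text{-Lipschitz }h\}.$$

**Theorem 2.** *If $X$ and $Y$ are finite dimensional, then*
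$$\operatorname{rad}F=\min\Big\{\sigma,\ \inf_{T\in\mathcal T}\operatorname{ns}T\Big\}.$$

*Proof.* Let $T\in\mathcal T$, let $h$ be $L$-Lipschitz, and let $y\notin(T+h)(X)$. We may assume $h(0)=0$. Put
$$h_k(u)=s_kh\big((u-x_k)/s_k\big),\qquad y_k=v_k+s_ky.$$
For each fixed $R$ we have $y_k\notin\operatorname{cl}\,(F+h_k)(B(x_k,Rs_k))$ for large $k$; otherwise compactness would give $y\in(T+h)(\bar B(0,R))$. The same is then true with $R=R_k$, if $R_k\to\infty$ slowly enough, and we may arrange $R_ks_k\to0$. Since $(y_k-z_k)/\|v_k-z_k\|\to\bar y$, Lemma 4 gives $\operatorname{rad}F\le L$. Thus $\operatorname{rad}F\le\operatorname{ns}T$.

Now let $\rho<L<\sigma$. Take an $L$-obstruction and put $s_k=2t_k$. Along a subsequence, the rescaled graphs converge to the graph of some $T\in\mathcal T$ [19, Theorem 4.18]. By the Arzelà–Ascoli theorem, we may also assume that $h_k(x_k+s_k\,\cdot)/s_k$ converges locally uniformly to an $L$-Lipschitz $h$. Lemma 6 shows that $-\bar y\notin(T+h)(X)$. Hence $\operatorname{ns}T\le L$, and Theorem 1 completes the proof. ∎

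## 3. Coderivative formulas for the radius

The coderivative criterion of [15] assumes both convex values and a Lipschitz-type property. We show that convex values alone, or Lipschitz continuity alone, lead to an exact formula for the radius.

**Theorem 3.** *If $F$ is closed and $F(x)$ is convex for all $x$ near $x_0$, then $\operatorname{rad}F=\sigma$.*

*Proof.* Suppose that an $L$-obstruction exists with $L<\sigma$. For large $k$, the point
$$w_k=v_k-2t_k\frac{v_k-z_k}{\|v_k-z_k\|}=v_k-2t_k\bar y+o(t_k)$$
lies on the segment $[z_k,v_k]\subseteq F(x_k)$. This contradicts Lemma 6 with $u_k=x_k$. Hence $\rho\ge\sigma$, and Theorem 1 applies. ∎

Theorem 3 covers convex constraint systems, variational inequalities and Karush–Kuhn–Tucker systems. In finite dimensions it can be stated with the limiting coderivative $D_M^*F$.

**Corollary 1.** *In the setting of Theorem 3, let $X$ and $Y$ be finite dimensional. Then*
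$$\operatorname{rad}F=\inf\{\|x^*\|:\ x^*\in D^*_MF(x_0,y_0)(y^*),\ \|y^*\|=1,\ \langle y^*,\bar y\rangle\le0\}.$$
*In particular, let $F(x)=f(x)-D$ and $y_0=0$, where $f$ is of class $C^1$ and $D$ is closed and convex. Then*
$$\operatorname{rad}F=\inf\{\|f'(x_0)^*y^*\|:\ y^*\in N(D,f(x_0)),\ \|y^*\|=1,\ \langle y^*,\bar y\rangle\le0\}.$$

*Proof.* By compactness, the first right-hand side equals (1). For the second formula, the normals to $\operatorname{gph}F$ at $(x,y)$ are the pairs $(f'(x)^*y^*,-y^*)$ with $y^*\in N(D,f(x)-y)$, and $N(D,\cdot)$ has a closed graph. ∎

For nonconvex values, define
$$\sigma_s=\inf\ \liminf_k\|x_k^*\|.$$
The infimum is over all shadow sequences and all $x_k^*\in D^*F(x_k,v_k)(y_k^*)$ with $\|y_k^*\|=1$. No sign condition is imposed on $y_k^*$.

**Theorem 4.** *Every closed $F$ satisfies $\operatorname{rad}F\le\min\{\sigma,\sigma_s\}$. Equality holds if $F$ is Lipschitz near $x_0$, that is, if for some $\ell$*
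$$F(x)\subseteq F(x')+\bar B(0,\ell\|x-x'\|)\qquad\text{for all }x,x'\text{ near }x_0 .$$

*Proof.* Let $L>\sigma_s$. Take a shadow sequence with $x_k^*,y_k^*$ as above and $\|x_k^*\|<L$, and unit vectors $\nu_k$ with $\langle y_k^*,\nu_k\rangle<0$. Apply Lemma 5 with
$$r_k<\min\{1,\|v_k-z_k\|\}/k,\qquad t_k<r_k/k.$$
The points $y_k=v_k+t_k\nu_k$ satisfy the assumptions of Lemma 4, so $\operatorname{rad}F\le L$. With Theorem 1, this proves the inequality.

Let $F$ be Lipschitz near $x_0$. It remains to show that $\sigma_s\le\rho$. Given an $L$-obstruction and $\alpha\in(0,1/4]$, apply Lemma 1 at $(x_k,v_k)$ with $h=h_k$, $\omega=-t_k\bar y$ and $I=\{0\}$. By (2) and (3), alternative (a) fails for large $k$. So (b) holds at a point $(u_k,w_k)$ within $O(t_k)$ of $(x_k,v_k)$.

Choose $z_k'\in F(u_k)$ with $\|z_k'-z_k\|=O(t_k)$. Since $t_k=o(\|v_k-z_k\|)$, the triples $(u_k,w_k,z_k')$ form a shadow sequence. Hence $\sigma_s\le(L+2\alpha)/(1-2\alpha)$. Let $\alpha\to0$. ∎

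Theorem 4 applies to $F(x)=f(x)-D$ with $f$ Lipschitz and $D$ any closed set, for instance to complementarity constraints. When $Y=\mathbb R$, no further assumption on $F$ is needed to remove the unknown mappings $h_k$ from Definition 2.

**Proposition 1.** *Let $Y=\mathbb R$ and $\bar y=1$. Theorem 1 remains true if only the mappings $h_k=L\|\cdot-x_k\|$ are allowed in the definition of $\rho$.*

*Proof.* Take an $L$-obstruction with $L<\sigma$. Let $C$ be as in Lemma 2, and put $\beta=1/(2+4CL)$. It suffices to show that we still have an obstruction after replacing $t_k$, $r_k$, $h_k$ by $2t_k$, $\beta r_k$, $L\|\cdot-x_k\|$.

If not, then for infinitely many $k$ there are $u\in B(x_k,\beta r_k)$ and $w\in F(u)$ with
$$\big|\,w+L\|u-x_k\|-v_k+2t_k\big|<t_k.$$
Since $0\le L\|u-x_k\|-h_k(u)\le2L\beta r_k$, we get
$$0<v_k-t_k-w-h_k(u)<2t_k+2L\beta r_k .$$
For large $k$, Lemma 2 gives $v_k-t_k\in(F+h_k)(\bar B(x_k,r_k/2+2Ct_k))$. This contradicts (3). ∎

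## 4. Undecidability of robustness

In this section all spaces are finite dimensional and carry the maximum norm. The reference point is $(0,0)$, and $\bar y$ is the last coordinate vector. Let $\mathcal P(n,l)$ be the class of directionally regular multifunctions $\mathbb R^n\rightrightarrows\mathbb R^l$ with $\sigma=1$ whose graph is a finite union of polyhedral convex cones. By Theorem 1, their radius is at most $1$.

**Theorem 5.** *No algorithm decides, given $F\in\mathcal P(14,4)$ by rational linear inequalities, whether $\operatorname{rad}F=1$.*

To say that the radius admits no formula, we must specify what a formula is. Call a functional $F\mapsto\Theta(F)\in[0,+\infty]$ *elementary* if the relation $\Theta(F)<\varepsilon$ is expressed by one fixed formula of first-order logic. Such a formula is built from polynomial inequalities with rational coefficients, the predicate $y\in F(x)$, logical connectives, and quantifiers over real variables.

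This class contains regularity moduli, local and global slopes, and the constants obtained by finitely many extrema and limits from tangent cones or from coderivatives of any fixed order, of $F$ or of $F\times F$. It also contains the radius with respect to *linear* perturbations. The formulas of Section 3 are elementary. By Tarski's decision procedure, they can therefore be evaluated exactly for semialgebraic graphs with rational data.

**Theorem 6.** *There is no elementary functional $\Theta$ such that, for all sequences $(F_j)$ in $\mathcal P(6,2)$,*
$$\Theta(F_j)\to0\iff\operatorname{rad}F_j\to0 .$$
*In particular, no elementary functional gives the radius up to a constant factor.*

By Proposition 1, the image dimension $2$ is the least possible. Theorem 6 also shows that the radii for linear and for Lipschitz perturbations are not comparable, whereas for metric regularity they coincide [9].

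We use two published results.

* **(E)** [4, Theorem 1.1(a), with $k=2$]. For a fixed triangulation $\Sigma$ of the sphere $S^2$, the following problem is algorithmically unsolvable. Given finite simplicial complexes $Q\subseteq P$ with $\dim P=4$ and a simplicial map $f:Q\to\Sigma$, decide whether $f$ has a continuous extension $P\to\Sigma$.
* **(P)** [2]. No first-order sentence over the ordered field $\mathbb R$, with an additional predicate for a finite set $S\subset\mathbb R$, holds exactly when $S$ has an even number of elements.

Both theorems come from one construction. We identify a complex with the union of its simplices. The data are:

* the boundary complex $\Sigma$ of a simplicial convex polytope in $\mathbb R^m$ with $0$ in its interior;
* a finite simplicial complex $P\subseteq[-1,1]^{N-1}\times\{1\}$, which thus lies in the unit sphere of $\mathbb R^N$;
* a subcomplex $Q\subseteq P$ and a simplicial map $f$ of $Q$ *onto* $\Sigma$.

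With $\Delta$ running over the simplices of $Q$, define
$$Z=(\mathbb R_+P\times\{0\})\ \cup\ \bigcup_\Delta\Big(\mathbb R_+\Delta\times\big(-\mathbb R_+f(\Delta)\big)\Big)\subseteq\mathbb R^N\times\mathbb R^m .$$
This is a finite union of polyhedral convex cones, and
$$(\xi,a)\in Z,\ \ s,s'\ge0\ \Longrightarrow\ (s\xi,s'a)\in Z.\tag{6}$$
Since $f$ is onto,
$$\text{for each }a\in\mathbb R^m\text{ there is }p\in P\text{ with }(p,a)\in Z.\tag{7}$$

Let $Y=\mathbb R^m\times\mathbb R$ and $X=\mathbb R^N\times Y$. For $\kappa>0$ put
$$E_\kappa(\xi)=\{(a,b)\in Y:\ b+\|\xi\|\ge\kappa\, d((\xi,a),Z)\},$$
$$F_\kappa(\xi,\zeta)=\begin{cases}E_\kappa(0)\cup\{\zeta\}&\text{if }\xi=0,\\ E_\kappa(\xi)&\text{if }\xi\ne0.\end{cases}$$
By (6) and (7), $E_\kappa(0)=\{(a,b):b\ge0\}$.

Let $Z_j$ be the convex cones making up $Z$. The graph of $E_\kappa$ is the union of the sets
$$\{(\xi,a,b):\ b\pm\xi_i\ge\kappa\, d((\xi,a),Z_j)\},$$
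and each of them is a projection of a polyhedral convex cone. So $\operatorname{gph}F_\kappa$ is a finite union of polyhedral convex cones. For rational data, their defining inequalities can be computed by Fourier–Motzkin elimination.

**Lemma 7.** *For every $\kappa>0$, the multifunction $F_\kappa$ has $\sigma=1$ and $\operatorname{rad}F_\kappa\ge1/(1+\kappa)$. In particular, it is directionally regular. Moreover:*

*(i) if $f$ has no continuous extension $P\to\Sigma$, then $\operatorname{rad}F_\kappa=1$ for all $\kappa>0$;*

*(ii) if $f$ has such an extension, there is $c>0$ such that $\operatorname{rad}F_\kappa\le1/(1+c\kappa)$ for all $\kappa>0$.*

*Proof. Step 1: the constant $\sigma$.* Let $\delta=1/(1+\kappa)$. Every $(a,b)\in K_\delta$ satisfies $b\ge\kappa\|a\|$, so
$$E_\kappa(\xi)+K_\delta\subseteq E_\kappa(\xi).\tag{8}$$
Let $x^*\in D^*F_\kappa((\xi,\zeta),v)(y^*)$ with $\|y^*\|=1$. If $v\in E_\kappa(\xi)$, then $y^*$ is nonnegative on $K_\delta$ by (8), and so $\langle y^*,\bar y\rangle\ge\delta$. Such points do not contribute to (1) when $\varepsilon<\delta$.

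The remaining points of the graph are $((0,\zeta),\zeta)$ with $\zeta\notin E_\kappa(0)$, and they accumulate at the origin. Near each of them the graph coincides with the subspace $\{((0,\zeta'),\zeta'):\zeta'\in Y\}$. The coderivative there is $y^*\mapsto\mathbb R^N\times\{y^*\}$. Hence $\sigma=1$.

*Step 2: lower bounds.* Consider an $L$-obstruction with $L<1$. Write $x_k=(\xi_k,\zeta_k)$ and $y_k=v_k-t_k\bar y$. For large $k$ we have $y_k\in z_k+K_\delta$, while $y_k\notin F_\kappa(x_k)$ by (3). So $z_k\notin E_\kappa(\xi_k)$ by (8). Therefore $x_k=(0,z_k)$. Since $v_k\ne z_k$, we have $v_k=(a_k,b_k)$ with $b_k\ge0$.

Write $h_k(\xi,z_k)=(h_k^1(\xi),h_k^2(\xi))\in\mathbb R^m\times\mathbb R$. For $p\in P$ and $s>0$, the point $(sp,z_k)$ is at distance $s$ from $x_k$. Thus $\|h_k^1(sp)\|\le Ls$ and $|h_k^2(sp)|\le Ls$. It follows that $y_k\in(F_\kappa+h_k)(sp,z_k)$ as soon as
$$\kappa\, d\big((sp,\ a_k-h_k^1(sp)),Z\big)\le(1-L)s-t_k .\tag{9}$$
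By (2) and (3), this cannot happen with $s=O(t_k)$ for large $k$.

Suppose $L<1/(1+\kappa)$. By (7), choose $p$ with $(p,a_k)\in Z$. By (6), the left side of (9) is at most $\kappa Ls$. So (9) holds with $s=t_k/(1-(1+\kappa)L)$, a contradiction. Hence $\rho\ge1/(1+\kappa)$, and Theorem 1 gives the general lower bound.

Next suppose that $f$ does not extend. Put $s=t_k/(1-L)$, and consider the continuous map $a(p)=a_k-h_k^1(sp)$ on $P$. We claim that $(p,a(p))\in Z$ for some $p\in P$.

If not, then $a$ does not vanish on $P$, and $a(p)\notin-\mathbb R_+f(p)$ for $p\in Q$. So the segment $[f(p),a(p)]$ misses $0$ for every $p\in Q$. Let $\pi:\mathbb R^m\setminus\{0\}\to\Sigma$ be the radial retraction. Then $f$ is homotopic to the restriction to $Q$ of $\pi\circ a:P\to\Sigma$. By the homotopy extension property of the simplicial pair $(P,Q)$, the map $f$ extends to $P$. This contradiction proves the claim.

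For the point $p$ of the claim, both sides of (9) vanish, which is again impossible. Thus $\rho\ge1$, and (i) follows from Theorem 1.

*Step 3: proof of (ii).* Extend $f$ to a continuous map $P\to\Sigma$. By Tietze's theorem, extend it further to a continuous map $A$ from the unit sphere of $\mathbb R^N$ to $\mathbb R^m$.

The graph of $A$ misses $Z$. Indeed, let $\|\xi\|=1$ and $(\xi,A(\xi))\in Z$. Then $\xi\in P$, so $A(\xi)\ne0$. Hence $\xi$ lies in a simplex $\Delta$ of $Q$ with $f(\xi)\in-\mathbb R_+f(\Delta)$. This is impossible, because $f(\Delta)$ is a convex set that does not contain $0$.

The graph of $A$ is compact and $Z$ is closed. So we may replace $A$ by a Lipschitz uniform approximation whose graph still misses $Z$. Extend it to $\mathbb R^N$ by positive homogeneity; the extension is Lipschitz. By (6), multiplying $A$ by a small positive constant preserves the disjointness over the unit sphere. We may therefore assume that $A$ is $1$-Lipschitz. Let
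$$c=\min_{\|\xi\|=1}d((\xi,A(\xi)),Z)>0,\qquad L=\frac1{1+c\kappa}.$$
The map $(\xi,a)\mapsto(\xi,a/L)$ preserves $Z$ and is $(1/L)$-Lipschitz. Hence
$$d((\xi,LA(\xi)),Z)\ge Lc\|\xi\|\qquad\text{for all }\xi .$$

Define the $L$-Lipschitz mapping $g(\xi,\zeta)=(-LA(\xi),\,L\|\xi\|)$. If $(0,b)\in E_\kappa(\xi)+g(\xi,\zeta)$, then
$$b\ge(L-1)\|\xi\|+\kappa\, d((\xi,LA(\xi)),Z)\ge(L-1+\kappa Lc)\|\xi\|=0 .$$
For $t\in(0,1)$ take $x=(0,-t\bar y)$ and $y=-t^2\bar y$. By the last inequality, $(F_\kappa+g)^{-1}(y)=\{(0,y)\}$. The set $(F_\kappa+g)(x)$ contains both $-t\bar y$ and $0$. Consequently $y\in(F_\kappa+g)(x)+\mathbb R_+\bar y$, and
$$d(y,(F_\kappa+g)(x))\le t^2,\qquad d(x,(F_\kappa+g)^{-1}(y))=t-t^2 .$$
Letting $t\to0$ shows that $F_\kappa+g$ is not directionally regular. ∎

*Proof of Theorem 5.* By Steinitz's theorem [20], the triangulation $\Sigma$ in (E) is the boundary complex of a simplicial convex polytope in $\mathbb R^3$. We may take its vertices rational and the origin in its interior.

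Given an instance $(P,Q,f)$, add to $P$ and $Q$ one disjoint copy of $\Sigma$, mapped identically. This makes $f$ onto and does not affect extendability. Place the vertices of $P$ at distinct rational points of the curve $(s,s^2,\dots,s^9,1)$, $|s|<1$. Any ten such points are affinely independent, so this realizes the $4$-dimensional complex $P$ in $[-1,1]^9\times\{1\}$.

With $N=10$ and $m=3$, we can now compute $F_1\in\mathcal P(14,4)$. By Lemma 7, $\operatorname{rad}F_1=1$ if and only if $f$ does not extend. An algorithm for the radius would therefore contradict (E). ∎

*Proof of Theorem 6.* Let $S=\{s_1<\dots<s_n\}\subset\mathbb R$ with $n\ge2$. After applying the definable map $s\mapsto s/(1+|s|)$, we may assume $S\subset(-1,1)$. Take $m=1$, $\Sigma=\{-1,1\}$ and $N=4$.

Let $P$ have the vertices $p_i=(s_i,s_i^2,s_i^3,1)$ and the edges $[p_i,p_{i+2}]$. Any four vertices are affinely independent, so $P$ is a simplicial complex. It has two components, which contain the vertices of odd and of even index. Let $Q=\{p_1,p_n\}$, with $f(p_1)=-1$ and $f(p_n)=1$. Then $f$ extends to $P$ if and only if $n$ is even.

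The resulting multifunctions $F_\kappa$ belong to $\mathcal P(6,2)$. By Lemma 7, $n$ is even if and only if $\inf_\kappa\operatorname{rad}F_\kappa=0$. If $\Theta$ existed, this would be equivalent to
$$\forall\varepsilon>0\ \ \exists\kappa>0:\quad\Theta(F_\kappa)<\varepsilon .\tag{10}$$

The least and greatest elements of $S$, and the relation of being a second successor in $S$, are first-order definable. Hence so are $P$, $Z$ and the distance to $Z$. The predicate $y\in F_\kappa(x)$ is thus a single first-order formula in $x$, $y$, $\kappa$ and $S$, independent of $n$. Substituting it into (10) gives a sentence that expresses the parity of $S$ when $n\ge2$. Smaller sets are recognized directly. This contradicts (P). ∎

**Remark 1.** The multifunction $F_\kappa$ is the union of a Lipschitz multifunction and a multifunction whose graph is a linear subspace. Each of the two pieces has a coderivative formula for its radius, by Theorems 4 and 3. A single union thus leads from exact formulas to undecidability. Theorem 5 concerns exact comparison; it does not exclude numerical approximation of the radius of a given multifunction.

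**Remark 2.** The construction also applies to *semiregularity* [6], that is, to the estimate $d(0,E^{-1}(y))\le\tau\|y\|$ for $y$ near $0$. Let $h$ be $L$-Lipschitz with $L<1$ and $h(0)=0$. If $f$ does not extend, the homotopy argument of Step 2, with $s=\|y\|/(1-L)$, shows that $E_1+h$ is semiregular. If $f$ extends, Step 3 provides such an $h$ for which the range of $E_1+h$ misses $-t\bar y$ for all $t>0$. So it is also undecidable whether a Lipschitz polyhedral multifunction stays semiregular under all perturbations with Lipschitz constant less than $1$.
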